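# How Much Stronger Is Policy Contrastive Imitation? A Square-Root Law for Backbone Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Contrastive Imitation Learning (PCIL) replaces the binary classifier of adversarial imitation learning by a contrastive encoder, on the grounds that this is a stronger constraint. We ask how much stronger it is when both methods put a linear head on the same frozen backbone of width $k$. Suppose the policy has $m$ degrees of freedom and the expert has full support. The classifier has a non-expert equilibrium whenever $k<m$. For PCIL, trained with weight decay from a small head, we show that the threshold is $k=(2+o(1))\sqrt m$ on Gaussian features. This holds for every finite MDP in which the expert does not concentrate on a few state-action pairs. Below the threshold, training has stable non-expert equilibria. Above it, training with a small encoder learning rate converges to the expert, up to an error proportional to the weight decay. Normalizing the features lowers the threshold to $(1+o(1))\sqrt{2m}$, and no backbone does better. The proof extends the recently resolved ellipsoid fitting conjecture to general subspaces of constraints and to a data-dependent center.

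## 1. Introduction

Adversarial imitation learning (AIL) trains a policy against a classifier that separates its transitions from the expert's (Ho & Ermon, 2016). Huang et al. (2023) introduced PCIL, which instead embeds transitions in a sphere with an expert-anchored InfoNCE loss and rewards cosine similarity to the expert. Their central argument is that this asks more of the representation than classification does.

Their theory does not measure this advantage. It compares a linearized objective with total variation, allowing the encoder to be an arbitrary function. An arbitrary classifier also separates any two distributions, so we look for the advantage at limited capacity:

*Given a frozen backbone and a linear head, how wide must the backbone be for each objective to lead the policy to the expert?*

For an expert with full support and a policy with $m$ degrees of freedom, the answer is as follows.

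| Objective | Gaussian backbone | Best possible backbone |
|---|---|---|
| Binary classification | $m$ | $m$ |
| Policy contrastive | $(2+o(1))\sqrt m$ | $(1+o(1))\sqrt{2m}$ |

The first row is elementary, and the second is our result. The gap arises because a linear classifier stops learning when $k$ feature means agree, whereas the contrastive head stops only when a $k\times k$ matrix inequality holds. This is so even for a two-dimensional embedding, whose head has only $O(\sqrt m)$ parameters at the threshold.

We make three contributions. (1) We show that the sign of one number, the *margin* of the backbone, decides whether PCIL training reaches the expert. We analyze the InfoNCE loss itself, with any temperature and any number of negatives. (2) We find the sharp width at which the margin of a Gaussian backbone changes sign, for arbitrary transition dynamics. (3) We show that normalized random features are asymptotically optimal among all backbones.

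## 2. Preliminaries

### 2.1. Notations

We consider an MDP with finite state and action spaces $\mathcal S$ and $\mathcal A$, where $|\mathcal A|\ge2$. It has a fixed initial distribution, transitions $p(s'|s,a)$ and discount $\gamma\in[0,1)$. Put
$$N=|\mathcal S||\mathcal A|,\qquad m=|\mathcal S|(|\mathcal A|-1),\qquad\text{so that } N\le 2m .$$
Let $\rho^\pi\in\mathbb R^N$ be the normalized discounted occupancy of a policy $\pi$, and $\rho^E$ that of the expert $\pi_E$. The occupancies are exactly the nonnegative vectors in $\rho^E+\mathcal T$, where
$$\mathcal T=\Big\{\delta:\ \sum_a\delta(s',a)=\gamma\sum_{s,a}p(s'|s,a)\,\delta(s,a)\ \text{ for all } s'\Big\}.$$
Since $\gamma<1$, this subspace has dimension $m$, and its elements sum to zero. The expert has *full support* if every entry of $\rho^E$ is positive.

A *backbone* of width $k$ assigns a vector $\phi(x)\in\mathbb R^k$ to each pair $x=(s,a)$. It is *Gaussian* if these vectors are i.i.d. $\mathcal N(0,I_k)$, and *normalized* if they are i.i.d. uniform on the sphere of radius $\sqrt k$. We write $|\cdot|$ for the Euclidean norm, $\circ$ for the entrywise product, and $A_+$ for the positive part of a symmetric matrix $A$.

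### 2.2. Adversarial Imitation Learning

With a linear head, the AIL discriminator has logit $w^T\phi(x)+b$ and minimizes the logistic loss. This loss is convex. Its gradient at $(w,b)=0$ vanishes exactly when $\mathbb E_{\rho^\pi}\phi=\mathbb E_{\rho^E}\phi$, the feature-matching condition of Abbeel & Ng (2004). In that case the constant discriminator is optimal, the reward is constant, and training is at rest.

The condition consists of $k$ linear equations on $\mathcal T$. For a full-support expert, it therefore has non-expert solutions for every backbone with $k<m$. For a Gaussian backbone with $k\ge m$, it almost surely has none.

### 2.3. Policy Contrastive Imitation Learning

With a linear head, the PCIL encoder is
$$\Phi(x)=\frac{W\phi(x)+b}{|W\phi(x)+b|},\qquad W\in\mathbb R^{d\times k},\quad b\in\mathbb R^d,\quad d\ge2 .$$
Write $K(x,x')=\Phi(x)^T\Phi(x')$. Draw $x_0,x_+\sim\rho^E$ and $\tilde x_1,\dots,\tilde x_n\sim\rho^\pi$ independently. At temperature $\tau>0$, the loss and reward of Huang et al. are
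$$\mathcal L=\mathbb E\log\Big(1+\sum_{j=1}^n e^{[K(x_0,\tilde x_j)-K(x_0,x_+)]/\tau}\Big),\qquad r(x)=\mathbb E\,K(x_0,x).$$
We train the head by gradient flow, with learning rate $\eta>0$ and weight decay $\lambda>0$. Simultaneously, we train a tabular softmax policy by natural policy gradient:
$$\dot W=-\eta(\nabla_W\mathcal L+\lambda W),\qquad \dot b=-\eta\nabla_b\mathcal L,\qquad \tfrac{d}{dt}\log\pi(a|s)=A^\pi_r(s,a).\tag{1}$$
Here $A^\pi_r$ is the advantage function for the current reward. We set $\kappa=n/((n+1)\tau)$.

## 3. The Width That PCIL Needs

### 3.1. Overview

Let $V=\langle\rho^E-\rho^\pi,r\rangle$ be the expert's lead in reward. Jensen's inequality gives $\mathcal L\ge\log(1+ne^{-V/\tau})$. If the policy is optimal for $r$, then $V\le0$. In that case every head with $W\neq0$ has a larger regularized loss than the collapsed head $W=0$. So we need to know which policies make the collapsed head stable. Section 3.2 computes this, Section 3.3 relates it to training, and Section 3.4 determines the required width.

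### 3.2. The Margin of a Backbone

Let $\bar\phi=\mathbb E_{\rho^E}\phi$. For $\delta\in\mathcal T$, define
$$M(\delta)=\sum_x\delta(x)\,(\phi(x)-\bar\phi)(\phi(x)-\bar\phi)^T .$$
Let $P_b$ be the projection onto $b^\perp$. Since $K(x,x')=1-\frac12|\Phi(x)-\Phi(x')|^2$, we have
$$K(x,x')=1-\frac{|P_bW(\phi(x)-\phi(x'))|^2}{2|b|^2}+O(\|W\|_F^3).$$
Take $\delta=\rho^\pi-\rho^E$ and use $\sum_x\delta(x)=0$. Expanding the logarithm in $\mathcal L$ as well, we obtain
$$V=\frac{\operatorname{tr}\big(P_bW M(\delta)W^T\big)}{2|b|^2}+O(\|W\|_F^3),\qquad \mathcal L=\log(1+n)-\kappa V+O(\|W\|_F^4).\tag{2}$$
These functions are smooth near $W=0$, $b\ne0$, and polynomial in $\rho^\pi$. The remainders are therefore uniform over policies and locally uniform in $b$. They lose one order when differentiated in $W$, and none when differentiated in $b$.

By (2), a positive eigenvalue of $M(\delta)$ lets the encoder lower $\mathcal L$ by leaving the collapsed state. We define the **margin**
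$$\mu=\min\{\lambda_{\max}(M(\delta)):\ \delta\in\mathcal T,\ |\delta|=1\}.$$
It does not depend on $d$, $n$ or $\tau$.

### 3.3. The Margin Decides Training

Let $\mathrm{KL}(\pi)=\mathbb E_{\rho^E}\log\frac{\pi_E(a|s)}{\pi(a|s)}\ge 0$.

**Theorem 1** (Convergence or a stable failure). *Fix the MDP, the expert, the backbone, and $d,n,\tau,\lambda$.*

*(a) For every $R>0$ there is $\eta_0>0$ with the following property. If $\eta\le\eta_0$, every solution of (1) that starts with*
$$\mathrm{KL}(\pi)<R,\qquad \|W\|_F^2<\eta,\qquad \tfrac12<|b|<1$$
*converges to a point $(0,b_\infty,\pi_\infty)$. If $\mu>0$, then for Lebesgue-almost every such start,*
$$|\rho^{\pi_\infty}-\rho^E|\le\frac{4\lambda}{\kappa\mu}.$$

*(b) If $\mu\le0$ and the expert has full support, there is a policy $\pi^\dagger$ with $\rho^{\pi^\dagger}\ne\rho^E$ such that $(0,b,\pi^\dagger)$ is a Lyapunov-stable equilibrium of (1) for every $b\neq0$. The policy $\pi^\dagger$ does not depend on $d,n,\tau,\lambda$ or $\eta$.*

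With a positive margin, the error thus vanishes with the weight decay. Otherwise an open set of initializations keeps a fixed error, however small the weight decay is. The proof is in Appendix A.

### 3.4. Theoretical Analysis of the Width

The margin has a geometric meaning. The space $\mathcal T^\perp$ consists of the potential-based shaping rewards (Ng et al., 1999). Separating the subspace $M(\mathcal T)$ from the open cone of negative definite matrices shows that $\mu\ge0$ if and only if there are a nonzero $S\succeq0$ and a function $f$ with
$$(\phi(s,a)-\bar\phi)^TS\,(\phi(s,a)-\bar\phi)=f(s)-\gamma\,\mathbb E[f(s')\mid s,a]\quad\text{for all }s,a.\tag{3}$$
In words, the features must lie on an ellipsoid centered at the expert's mean, up to reward shaping.

**Theorem 2** (Square-root law). *Fix $\varepsilon\in(0,\frac12]$ and $\nu>0$. Take any sequence of MDPs and experts with $N\to\infty$ and $\max_x\rho^E(x)\le N^{-\nu}$, and widths $k\le N$. For some $c=c(\varepsilon)>0$, statements (a)–(c) hold with probability tending to one.*

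*(a) If the backbone is Gaussian and $k\ge(2+\varepsilon)\sqrt m$, then $\mu\ge c/\log N$.*

*(b) If the backbone is Gaussian and $k\le(2-\varepsilon)\sqrt m$, then $\mu<0$.*

*(c) If the backbone is normalized and $k\ge(\sqrt2+\varepsilon)\sqrt m$, then $\mu\ge c/\log N$.*

*(d) Every backbone with $k(k+1)/2\le m$ has $\mu\le0$.*

The thresholds do not depend on the transitions or the discount. The positive results, Theorem 1(a) and Theorem 2(a,c), also cover deterministic experts.

Some bound on $\max\rho^E$ is necessary. Suppose there is one state and $\frac12\le\rho^E(x_1)<1$. By Cauchy–Schwarz, every function $f$ satisfies $(f(x_1)-\mathbb E_{\rho^E}f)^2\le\operatorname{Var}_{\rho^E}f$. Hence $M(\mathbf 1_{x_1}-\rho^E)\preceq0$ for every backbone.

The proof of Theorem 2 is in Appendix B.

## 4. Related Work

### 4.1. Imitation Learning

Gui et al. (2026) prove a factor-conditioned occupancy-matching result for a contrastive discrepancy. Like the theorem of Huang et al. (2023), it concerns the optimized discrepancy rather than training or width. Ho & Ermon (2016) noted that linear reward classes may fail to determine the expert, and Zhang et al. (2020) prove convergence guarantees for AIL with wide networks.

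Sahiner et al. (2022) show that quadratic-activation discriminators with weight decay enforce approximate matching of second moments. PCIL obtains its quadratic term from cosine similarity, and it enforces only a one-sided matrix inequality. Theorem 2 shows that, relative to dimension counting, this costs a factor $\sqrt2$ in width for Gaussian features and nothing for normalized ones.

Our Lyapunov function combines the KL potential for natural policy gradient (Agarwal et al., 2021) with the sum-of-potentials argument for zero-sum dynamics (Mertikopoulos et al., 2018).

### 4.2. Ellipsoid Fitting

Saunderson et al. (2013) conjectured that $N$ Gaussian points in $\mathbb R^k$ lie on an origin-centered ellipsoid up to the threshold $N\sim k^2/4$. Bandeira & Maillard (2025) proved an approximate version. The conjecture was resolved in concurrent works, including Misiakiewicz & Wen (2026), de la Cerda et al. (2026) and Koehler & Sohn (2026). The last of these also shows that the threshold approaches $k^2/2$ as radial fluctuations vanish, as Maillard & Kunisky (2024) had predicted.

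That problem is (3) with a single state and with $\bar\phi$ replaced by $0$. Even ignoring the center, for two actions it places our Gaussian threshold only between the dimension count $\sqrt{2m}$ and $2\sqrt N=2\sqrt{2m}$. Theorem 2 closes this gap. Its proof applies to every subspace $\mathcal T\subseteq\mathbf 1^\perp$ of dimension at least $N/2$, and part (b) rules out all centers simultaneously.

We take from Misiakiewicz & Wen the two head–tail decompositions, the exact correction of a sparse head, and the conditioning on a low-rank head. We replace their Lindeberg and free-entropy comparisons by one integration-by-parts estimate, which accepts arbitrary index sets. This kind of interpolation comes from Nourdin et al. (2014) and, for min–max statistics, Peccati & Turchi (2023). No ellipsoid fitting theorem is assumed below.

## 5. Conclusion

On a shared frozen backbone, the policy contrastive objective handles quadratically more degrees of freedom than binary classification. Normalizing Gaussian features doubles this capacity and makes it optimal.

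Our analysis concerns population losses, a linear head and continuous-time training with weight decay. It does not cover the multilayer head or the gradient penalty used in the experiments of Huang et al. The effect of finitely many demonstrations, and the exact threshold for deterministic experts, remain open.

## A. Proof of Theorem 1

In this section $\|W\|=\|W\|_F$. Implicit constants do not depend on $\eta$ or $\pi$.

**Step 1** (Convergence). By (2), $\langle W,\nabla_W\mathcal L\rangle=-2\kappa V+O(\|W\|^3)$. Also $r=1+O(\|W\|^2)$. Hence
$$\tfrac d{dt}\|W\|^2=2\eta\big(2\kappa V-\lambda\|W\|^2+O(\|W\|^3)\big),\qquad \dot b=O(\eta\|W\|^2),\qquad \tfrac d{dt}\log\pi=O(\|W\|^2).\tag{4}$$
The performance difference lemma (Kakade & Langford, 2002) states that $\mathbb E_{\rho^E}A_r^\pi=V$, so $\frac d{dt}\mathrm{KL}(\pi)=-V$. Put
$$\mathcal E=\mathrm{KL}(\pi)+\frac{\|W\|^2}{4\eta\kappa}.$$
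The terms in $V$ cancel in $\dot{\mathcal E}$. For a small $w_0$ independent of $\eta$, on the region $\|W\|\le w_0$, $\frac14\le|b|\le2$ we get
$$\dot{\mathcal E}=-\frac{\lambda}{2\kappa}\|W\|^2+O(\|W\|^3)\le-\frac\lambda{4\kappa}\|W\|^2 .$$
Initially $\mathcal E\le R':=R+1/(4\kappa)$. As long as the trajectory stays in the region,
$$\|W\|^2\le4\eta\kappa R',\qquad\int\|W\|^2dt\le4\kappa R'/\lambda .$$
By (4), $b$ moves by $O(\eta)$ in total. So for small $\eta$ the trajectory never leaves the region.

By (4) again, $b$ and $\log\pi$ converge to finite limits. Since $\mathcal E$ converges, so does $\|W\|^2$. Its limit is zero because it is integrable.

**Step 2** (Almost every limit is accurate). Let $\delta=\rho^{\pi_\infty}-\rho^E$. At $(0,b_\infty,\pi_\infty)$, the only nonzero block of the linearization of (1) is
$$W\mapsto\eta\big(\kappa|b_\infty|^{-2}P_{b_\infty}WM(\delta)-\lambda W\big).$$
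Since $d\ge2$ and $|b_\infty|\le2$, this map has a positive eigenvalue if $\lambda_{\max}(M(\delta))>4\lambda/\kappa$.

We use the following consequence of the center-stable manifold theorem (Lee et al., 2019, Theorem 2). For a $C^1$ diffeomorphism of Euclidean space, consider the fixed points at which the derivative has an eigenvalue of modulus greater than one. The set of points whose orbits converge to such a fixed point is Lebesgue-null.

Apply this to the time-one map of (1), in logit coordinates, after multiplying the vector field by a smooth compactly supported cutoff. Each of our trajectories has compact closure, so countably many cutoffs suffice. For almost every start we conclude that
$$\mu|\delta|\le\lambda_{\max}(M(\delta))\le4\lambda/\kappa .$$
This proves (a).

**Step 3** (Stable failure). Choose a nonzero $\delta\in\mathcal T$ with $M(\delta)\preceq0$, scaled so that $\rho^E+\delta$ is positive. Let $\pi^\dagger$ be the policy with this occupancy.

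By (2) and continuity, $2\kappa V\le\frac\lambda4\|W\|^2$ near $(0,b,\pi^\dagger)$. By (4), $\frac d{dt}\|W\|^2\le-\eta\lambda\|W\|^2$ on a smaller neighborhood. While the trajectory stays there, $W$ decays exponentially, and $(b,\pi)$ moves by at most $C_\eta\|W(0)\|^2$. Trajectories that start close enough therefore remain arbitrarily close. This proves (b). ∎

## B. Proof of Theorem 2

For (d), note that the linear map $M$ on $\mathcal T$ either has a nontrivial kernel or is onto the symmetric matrices. In the second case it takes the value $-I$. In both cases $\mu\le0$.

For (b), adding features can only increase $\mu$, by eigenvalue interlacing. So we may take $k=\lfloor(2-\varepsilon)\sqrt m\rfloor$. Then $N\le k^2$ in each of (a), (b) and (c).

Throughout, $k$ is large, and $c,C$ are positive constants that may depend on $\varepsilon$. The symbols $\lesssim$ and $\tilde O$ hide constants and fixed powers of $\log k$. We abbreviate "with probability tending to one" as w.h.p.

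Index the state-action pairs by $i\le N$, and let $z_i\sim\mathcal N(0,I_k)$ be independent. Let $F$ be the matrix with rows $z_i$, and $F_H$ its restriction to the rows in a set $H$. Put
$$Y_i=z_iz_i^T-I,\qquad X(\delta)=\sum_i\delta_iY_i,\qquad X^*S=(\langle S,Y_i\rangle)_{i\le N},\qquad\Gamma=\max_{|\delta|=1}\|X(\delta)\|_F .$$
For symmetric $S,S'$ we have $\mathbb E\langle S,Y_i\rangle\langle S',Y_i\rangle=2\langle S,S'\rangle$.

Let $g$ be a standard Gaussian vector in $\mathbb R^N$, and let $G$ be a standard Gaussian symmetric matrix for the Frobenius inner product. Both are independent of everything else. By symmetry, $\mathbb E\|G_+\|_F^2=k(k+1)/4$. Finally, set
$$\alpha=\min\{\nu/5,\,1/250\},\qquad h=\lceil20k^{1+4\alpha}\log k\rceil\le k^{1.02}.$$

### Step 1. Basic estimates

For independent positive semidefinite $D\times D$ matrices $T_i$, Tropp (2016) gives
$$\mathbb E\Big\|\sum T_i\Big\|_{op}\le2\Big\|\sum\mathbb ET_i\Big\|_{op}+C\log(2D)\,\mathbb E\max_i\|T_i\|_{op}.$$
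Taking $T_i=Y_i\otimes Y_i$ yields $\mathbb E\Gamma^2\le Ck^2\log k$. Markov's inequality, standard Gaussian tail bounds and union bounds now give, w.h.p.,
$$\begin{gathered}\max_i\big||z_i|^2-k\big|\lesssim\sqrt k,\qquad\max_{i\ne j}|z_i^Tz_j|\lesssim\sqrt k,\\ \|F\|_{op}\le3k,\qquad\max_{|H|\le h}\|F_H\|_{op}\lesssim\sqrt h,\qquad\Gamma\le k\log k.\end{gathered}\tag{5}$$

We also need a localized form of Gaussian concentration. Suppose $Z=Z(F)$ is $\ell$-Lipschitz on a set $\Omega$ with $\mathbb P(\Omega^c)\le e^{-ck}$. Suppose also that $\ell$ and $\mathbb EZ^4$ are at most polynomial in $k$. Then
$$\sqrt{\operatorname{Var}Z}\le\ell+1,\qquad\mathbb P\big(\Omega,\ |Z-\mathbb EZ|>t+1\big)\le2e^{-t^2/2\ell^2}.\tag{6}$$
To see this, let $\tilde Z$ be an $\ell$-Lipschitz extension of $Z|_\Omega$. It satisfies the usual Gaussian concentration and variance bounds. It agrees with $Z$ on $\Omega$, so its fourth moment is also polynomial. Hölder's inequality gives $\|Z-\tilde Z\|_{L^2}\le1$, and (6) follows.

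In every application below, $\Omega$ is convex and $|Z|\le 2\Gamma+2\|F\|_{op}$, which ensures the moment condition. Lipschitz constants are computed from the gradient of $\langle S,X(\delta)\rangle$ in $F$, whose rows are $2\delta_iSz_i$.

### Step 2. A comparison inequality

**Lemma 1.** *Let $\mathcal D$ be a nonempty compact set of unit vectors in $\mathbb R^N$ with $|\delta|_\infty\le\beta$. Let $\mathcal U$ be a nonempty compact set of symmetric matrices with $\|S\|_F=\sigma\le1$ and $\|S\|_{op}\le\beta'$. Let $\operatorname{opt}$ denote either $\min_{\mathcal D}\max_{\mathcal U}$ or $\min_{\mathcal U}\max_{\mathcal D}$. For every fixed $y\in\mathbb R^N$,*
$$\mathbb E\operatorname{opt}\big[\langle S,X(\delta)\rangle+\langle y,\delta\rangle\big]\ge\mathbb E\operatorname{opt}\big[\sqrt2\langle G,S\rangle+\langle y+\sqrt2\sigma g,\delta\rangle\big]-\tilde O\Big(k^{3/2}\sqrt{\beta\beta'}+1+\frac{|y|}{k^2}\Big).$$

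*Proof.* Let $X'(\delta)=\sqrt2\sum_i\delta_iG_i$, where the $G_i$ are independent copies of $G$. We first compare $X$ with $X'$.

Replace $\mathcal D$ and $\mathcal U$ by $k^{-2}$-nets, whose log-cardinalities are $\tilde O(k^2)$. For both $X$ and $X'$, this changes the expected optimum by $O(1+|y|/k^2)$. Next, replace $\min_u\max_v\xi_{uv}$ by
$$f(\xi)=-\frac1\vartheta\log\sum_u\Big(\sum_ve^{\vartheta\xi_{uv}}\Big)^{-1}.$$
This costs $\tilde O(k^2/\vartheta)$. Since $f$ is a soft minimum of soft maxima, the absolute values of its second derivatives sum to at most $4\vartheta$.

Let $\varphi(t)$ be the expectation of $f$ at the array
$$\big\langle S,\sqrt t\,X(\delta)+\sqrt{1-t}\,X'(\delta)\big\rangle+\langle y,\delta\rangle .$$
Differentiate in $t$ and integrate by parts in each $G_i$ and each $z_i$. For the latter, use $\mathbb E[(z^TSz-\operatorname{tr}S)\psi(z)]=\mathbb E\langle Sz,\nabla\psi(z)\rangle$. The result is
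$$\varphi'(t)=\mathbb E\sum_{(\delta,S),(\delta',S')}\partial_{(\delta,S)}\partial_{(\delta',S')}f\cdot\sum_i\delta_i\delta_i'\big(z_i^TSS'z_i-\operatorname{tr}SS'\big).$$
The inner sum equals $\langle X(\delta\circ\delta'),SS'\rangle$. Its absolute value is at most
$$\Gamma\,|\delta\circ\delta'|\,\|SS'\|_F\le\Gamma\beta\beta'.$$
Thus $|\varphi'|\lesssim\vartheta k\beta\beta'$. Choosing $\vartheta=\sqrt{k/(\beta\beta')}$ shows that $X$ can be replaced by $X'$ within the stated error.

It remains to apply Gordon's (1985) inequality. For compact index sets, a continuous $\psi$, and independent standard Gaussian $\mathbf G,g_0,g_1,g_2$, it states that
$$\mathbb E\min_u\max_v\big[u^T\mathbf Gv+|u||v|g_0+\psi(u,v)\big]\ge\mathbb E\min_u\max_v\big[|v|\,g_1^Tu+|u|\,g_2^Tv+\psi(u,v)\big].$$
Our index sets have constant norms, so the term in $g_0$ has no effect on the expectation. Applying the inequality to $X'$ proves the lemma. ∎

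### Step 3. Interpolation on small sets

**Lemma 2.** *W.h.p., for every $H$ with $|H|\le h$ and every $y\in\mathbb R^H$, there is a symmetric $\Delta$ with*
$$\langle\Delta,Y_i\rangle=y_i\quad(i\in H),\qquad\|\Delta\|_{op}\le k^{-2/3}|y|_\infty.\tag{7}$$
*Moreover, every $u$ with at most $h$ nonzero entries satisfies*
$$\big|\|X(u)\|_F^2-k^2|u|^2\big|\le k^{9/5}|u|^2.\tag{8}$$

*Proof.* We begin with (8). Let $|u|=1$, and write $u=u'+u''$, where $u'$ keeps the entries larger than $h^{-1/4}$ in absolute value. Then $|u'|_1\le h^{1/4}$ and $|u|_1\le h^{1/2}$. By (5), $\|Y_i\|_F^2=k^2+\tilde O(k^{3/2})$, and $|\langle Y_i,Y_j\rangle|\lesssim k$ for $i\ne j$. Hence
$$\|X(u)\|_F^2=k^2|u'|^2+\|X(u'')\|_F^2+\tilde O(kh^{3/4}).$$

For a fixed $u''$ with support $H$, let $Z=\|X(u'')\|_F$. Then $\mathbb EZ^2=k(k+1)|u''|^2$. On $\{\|F_H\|_{op}\le C\sqrt{h\log k}\}$, the Lipschitz constant of $Z$ is at most $2C|u''|_\infty\sqrt{h\log k}\lesssim h^{1/4}$.

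The possible vectors $u''$ have a $k^{-2}$-net of size $e^{\tilde O(h)}$. By (6) and the bound on $\Gamma$, w.h.p. $Z=k|u''|+\tilde O(h^{3/4})$ for all of them. Since $kh^{3/4}\le k^{1.77}$, (8) follows.

For (7), note that by (8) the Gram matrix of $(Y_i)_{i\in H}$ is within $k^{9/5}$ of $k^2I$ in operator norm. So there is a solution $\Delta=X(u)$ with $|k^2u-y|\le2k^{-1/5}|y|$. It satisfies
$$k^2\|\Delta\|_{op}\le\|X(y)\|_{op}+\Gamma|k^2u-y|\le\big(\|F_H\|_{op}^2+h+2\Gamma k^{-1/5}\sqrt h\big)|y|_\infty\lesssim k^{1.31}|y|_\infty .$$
This gives (7). ∎

### Step 4. Positive margin: parts (a) and (c)

Write $\phi_i=\sqrt{w_i}\,z_i$ and $B(\delta)=\sum_i\delta_i(\phi_i\phi_i^T-I)$. We treat two cases together.

**Case 1** (Gaussian). Here $w_i=1$ and $B=X$. Let $\mathcal C$ be the positive semidefinite cone, and put $\omega=k/2$.

**Case 2** (Normalized). Here $w_i=k/|z_i|^2$, which is $1+\tilde O(k^{-1/2})$ by (5). The matrix $B(\delta)$ is the traceless part of $X(w\circ\delta)$. Let $\mathcal C$ be the space of traceless symmetric matrices, and put $\omega=k/\sqrt2$.

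In both cases $\omega-\sqrt m\ge ck$, and every $S\in\mathcal C$ satisfies
$$\langle S,X(w\circ\delta)\rangle=\langle S,B(\delta)\rangle\le2\|S\|_{op}\operatorname{tr}B(\delta)_+.\tag{9}$$

*Test matrices that vanish on a small set.* Call a set $H$ with $|H|\le h$ *good* if the first bound of (5) holds on $H$ and (7) is solvable for every $y$. This property depends only on $F_H$, and w.h.p. every such set is good.

Condition on $F_H$, with $H$ good. Apply (7) with $y_i=|z_i|^2-k$ and subtract the solution from $I$. This gives a matrix $I_H$ orthogonal to all $Y_i$ with $i\in H$, such that $\|I_H-I\|_{op}\le\frac12$. For a large absolute constant $C_0$, define
$$\mathcal U_H=\{S\in\mathcal C:\ \|S\|_F=1,\ \|S\|_{op}\le C_0k^{-1/2},\ \langle S,Y_i\rangle=0\text{ for }i\in H\}.$$
We claim that
$$\mathbb E_G\max_{S\in\mathcal U_H}\langle G,S\rangle\ge\omega-o(k).\tag{10}$$

Let $G_{\mathcal C}$ be the projection of $G$ onto $\mathcal C$. It is a 1-Lipschitz function of $G$, and $\langle G,G_{\mathcal C}\rangle=\|G_{\mathcal C}\|_F^2$. By rotation invariance, its mean is a multiple of $I$, with coefficient $O(\sqrt k)$. Gaussian concentration shows that, with probability at least $1-k^{-10}$,
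$$\|G\|_{op}\le C\sqrt k,\qquad\|G_{\mathcal C}\|_F=\omega+\tilde O(1),\qquad\max_{i\in H}|\langle G_{\mathcal C},Y_i\rangle|\lesssim k .$$

On this event, solve (7) with $y_i=\langle G_{\mathcal C},Y_i\rangle$, so that $\|\Delta\|_{op}\lesssim k^{1/3}$. Take $t=2\|\Delta\|_{op}$ in Case 1 and $t=\operatorname{tr}\Delta/\operatorname{tr}I_H$ in Case 2. Then $G_{\mathcal C}-\Delta+tI_H$ lies in $\mathcal C$ and is orthogonal to all $Y_i$ with $i\in H$. It differs from $G_{\mathcal C}$ by $\tilde O(k^{1/3})$ in operator norm, hence by $\tilde O(k^{5/6})$ in Frobenius norm.

After normalization, this matrix lies in $\mathcal U_H$ and has inner product $\omega-o(k)$ with $G$. Off the event, the maximum is at least $-\|G\|_F$. This proves (10).

*Flat vectors off $H$.* Put $\beta=k^{-1/2-2\alpha}$. Let $\mathcal D_H$ be the set of unit vectors $u$ in the subspace $\{\delta\circ\mathbf 1_{H^c}:\delta\in\mathcal T\}$ with $|u|_\infty\le\beta$. This subspace has dimension at most $m$. When $\mathcal D_H$ is nonempty, let
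$$Z_H=\min_{u\in\mathcal D_H}\max_{S\in\mathcal U_H}\langle S,X(u)\rangle .$$
The matrices $X(u)$ are independent of $F_H$. So Lemma 1 and (10) give
$$\mathbb E[Z_H\mid F_H]\ge\sqrt2(\omega-\sqrt m)-o(k)-\tilde O(k^{1-\alpha})\ge ck .$$
On $\{\max_{i\notin H}|z_i|\le2\sqrt k\}$, the variable $Z_H$ is $4C_0$-Lipschitz in $F_{H^c}$. By (6), the probability that this event holds and $Z_H<ck/2$ is at most $e^{-c'k^2}$. There are only $e^{\tilde O(h)}$ sets $H$. Hence, w.h.p., $Z_H\ge ck/2$ for all of them.

*Arbitrary vectors.* Let $\delta\in\mathcal T$ be a unit vector. Start with $H=\emptyset$. Move the largest remaining coordinate into $H$ whenever its absolute value exceeds $\beta$ times the norm of the remaining vector, making at most $h$ moves. Write $\delta=\delta'+\delta''$, with $\delta'$ supported on $H$ and $\delta''$ off $H$.

Each move multiplies the squared remaining norm by at most $1-\beta^2$. So either $|\delta''|_\infty\le\beta|\delta''|$ or $|\delta''|\le k^{-10}$.

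Put $T=\operatorname{tr}B(\delta)_+$. In the first alternative, if $\delta''\neq0$, some $S\in\mathcal U_H$ satisfies
$$\langle S,X(w\circ\delta)\rangle=\langle S,X(w\circ\delta'')\rangle\ge(Z_H-\Gamma|w-\mathbf 1|_\infty)|\delta''|\ge ck|\delta''| .$$
By (9), the first alternative therefore implies
$$T\ge ck^{3/2}|\delta''|.\tag{11}$$

To bound $\delta'$ when it is nonzero, choose
$$S=I_H+\frac{X(\delta')}{2\|X(\delta')\|_F}\ \text{ in Case 1},\qquad S=\frac{B(\delta')}{\|B(\delta')\|_F}\ \text{ in Case 2}.$$
Then $S\in\mathcal C$ and $\|S\|_{op}\le2$, and (8) gives $\langle S,B(\delta')\rangle\ge k|\delta'|/4$. In Case 2 we also use that removing the trace lowers $\|X(w\circ\delta')\|_F^2$ by only $\tilde O(h)|\delta'|^2$, by (5). Since $|\langle S,B(\delta'')\rangle|\le4\sqrt k\,\Gamma|\delta''|$, (9) gives
$$4T\ge k|\delta'|/4-4k^{3/2}(\log k)|\delta''|.\tag{12}$$
Combine (11) with (12) in the first alternative, and use (12) alone in the second. In both,
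$$T\ge\frac c{\log k}\big(k|\delta'|+k^{3/2}|\delta''|\big).\tag{13}$$

*The center.* Since $\sum_i\delta_i=0$,
$$M(\delta)=B(\delta)-v\bar\phi^T-\bar\phi v^T,\qquad v=\sum_i\delta_i\phi_i .$$
By (5), $|v|\lesssim\sqrt h|\delta'|+k|\delta''|$. Also $\mathbb E|\bar\phi|^2=k|\rho^E|^2\le k^{1-\nu}$, because $k\le N$. So w.h.p. $|\bar\phi|\lesssim k^{(1-\nu)/2}$, and the nuclear norm of $M(\delta)-B(\delta)$ is
$$\tilde O(k^{2\alpha-\nu/2})\big(k|\delta'|+k^{3/2}|\delta''|\big).$$
As $2\alpha<\nu/2$, this is negligible compared with (13). The function $\operatorname{tr}(\cdot)_+$ is 1-Lipschitz in nuclear norm, so
$$\lambda_{\max}(M(\delta))\ge\frac{\operatorname{tr}M(\delta)_+}k\ge\frac c{\log N}.$$
This proves (a) and (c).

### Step 5. Negative margin: part (b)

Now $\phi_i=z_i$ and $\sqrt m-k/2\ge\varepsilon k/4$. Let $\Pi$ be the orthogonal projection onto $\mathcal T$.

Suppose $\mu\ge0$. As in (3), some nonzero $S\succeq0$ is orthogonal to $M(\mathcal T)$, which means that $\Pi(X^*S-2FS\bar\phi)=0$. By scaling, it suffices to show that w.h.p.
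$$\Pi(X^*S+Fv)\ne0\quad\text{for all }S\succeq0\text{ and }v\in\mathbb R^k\text{ with }\|S\|_F^2+\tfrac12|v|^2=1.\tag{14}$$

*Splitting $S$.* Put $\beta'=k^{-1/5}$ and $q=\lceil\beta'^{-2}\rceil+1$. Let $P$ project onto a $q$-dimensional space that contains $v$ and the top $q-1$ eigenvectors of $S$. Put $S_1=PSP$ and $S_2=(I-P)S(I-P)$.

All other eigenvalues of $S$ are at most $\beta'$. Hence $\|S_2\|_{op}\le\beta'$, and $(I-P)SP$ has rank at most one and norm at most $\beta'$. It follows that
$$\|S-S_1-S_2\|_F\le\sqrt2\beta'.\tag{15}$$

Call $\theta=(P,S_1,v,\sigma)$ *admissible* if $P$ is an orthogonal projection of rank $q$, $S_1=PS_1P$ is symmetric, $v=Pv$, $\sigma\ge0$, and
$$1-3\beta'^2\le\|S_1\|_F^2+\sigma^2+\tfrac12|v|^2\le1 .$$
For admissible $\theta$, define
$$\begin{aligned}\mathcal U_\theta&=\{S_2\succeq0:\ PS_2=0,\ \|S_2\|_F=\sigma,\ \|S_2\|_{op}\le\beta'\},\\ \mathcal D&=\{\delta\in\mathcal T:\ |\delta|=1,\ |\delta|_\infty\le k^{-1}\log^2k\},\\ Z_\theta&=\min_{S_2\in\mathcal U_\theta}\max_{\delta\in\mathcal D}\langle\delta,X^*(S_1+S_2)+Fv\rangle .\end{aligned}$$
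The set $\mathcal U_\theta$ contains a multiple of $I-P$. The argument below shows that $\mathcal D$ is also nonempty.

*The mean of $Z_\theta$.* Fix $\theta$. Put $y=X^*S_1+Fv$ and $\zeta=y+\sqrt2\sigma g$. The entries of $\zeta$ are i.i.d. and centered, with variance $2-O(\beta'^2)$ and bounded subexponential norm. Thus $|\Pi\zeta|^2$ has mean $(2-o(1))m$ and variance $O(m)$. By Bernstein's inequality, $|\Pi\zeta|_\infty\le C\log k$ w.h.p.

Hence $\Pi\zeta/|\Pi\zeta|\in\mathcal D$ w.h.p. Since $\mathcal D=-\mathcal D$, the maximum of $\langle\zeta,\delta\rangle$ over $\mathcal D$ is never negative. Uniformly in $\theta$, we get
$$\mathbb E\max_{\delta\in\mathcal D}\langle\zeta,\delta\rangle\ge\sqrt{2m}-o(k).$$

The vector $y$ depends only on $FP$. The family $(X^*S_2)_{S_2\in\mathcal U_\theta}$ depends only on $F(I-P)$, which is independent of $FP$. We may therefore apply Lemma 1 conditionally on $y$. Using $\max_{\mathcal U_\theta}\langle G,S_2\rangle\le\|G_+\|_F$, we obtain
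$$\mathbb EZ_\theta\ge\sqrt{2m}-\sqrt2\,\mathbb E\|G_+\|_F-o(k)-\tilde O(k^{9/10})\ge\varepsilon k/4 .$$

*Uniformity in $\theta$.* The gradient in $F$ of the expression defining $Z_\theta$ has rows $\delta_i(2(S_1+S_2)z_i+v)$. On $\{\|F\|_{op}\le3k\}$, its norm is at most $Ck|\delta|_\infty\lesssim1$. By (6),
$$\mathbb P\big(\|F\|_{op}\le3k,\ Z_\theta<\varepsilon k/8\big)\le2e^{-ck^2/\log^4k}.$$
For each $\sigma\in k^{-10}\mathbb Z\cap[0,1]$, take a $k^{-10}$-net of the admissible tuples with that value of $\sigma$. Together these nets have $e^{\tilde O(qk)}=e^{\tilde O(k^{7/5})}$ points. So w.h.p. $Z_\theta\ge\varepsilon k/8$ at every net point.

Finally, take $(S,v)$ as in (14) and split it as above. Scale $S_2$ down until its Frobenius norm reaches the nearest grid value $\sigma$ at or below it. By (15), the tuple $(P,S_1,v,\sigma)$ is admissible. Let $\theta'=(P',S_1',v',\sigma)$ be a net point within $k^{-10}$ of it.

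There is an orthogonal matrix $Q$ with $QPQ^T=P'$ and $\|Q-I\|_{op}\le Ck^{-10}$. Then $QS_2Q^T\in\mathcal U_{\theta'}$. By (5) and (15),
$$|\Pi(X^*S+Fv)|\ge Z_{\theta'}-\Gamma\big(\sqrt2\beta'+Ck^{-10}\big)-3k^{-9}\ge\varepsilon k/8-o(k)>0 .$$
This proves (14), and with it part (b). ∎
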